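# Bregman iterative methods for rank constrained least squares: one bit per unit of signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman iterative algorithm of Ma, Goldfarb and Chen solves a sequence of nuclear norm regularized least squares problems. Its $\ell_1$ counterpart terminates finitely and, on noisy data, can land exactly on the least squares fit over the true support. In this paper we ask what remains of these properties for matrices. We show that exactness is lost, but that the iterates pass exponentially close to the solution $\hat X$ of the nonconvex rank constrained least squares problem, although the algorithm is not given the rank. Let $s$ be the ratio of the smallest positive singular value of $\hat X$ to the operator norm of the gradient at $\hat X$. Under a restricted isometry condition, or for matrix completion with enough samples and small noise, some iterate has relative error $2^{-(1-o(1))s}$. The base 2 and the order of the isometry condition are both optimal. By comparison, a single regularized solution of at most the same rank stays at a distance of order $1/s$. An exponential bound also holds whenever the least squares dual certificate is strict and the regularization parameter is small. In that case, on exact data, the algorithm terminates within two steps or never.

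**Keywords** Matrix rank minimization · Matrix completion · Nuclear norm · Bregman distances · Oracle property

**AMS subject classification.** 65K05, 90C25, 90C26, 62J07

## 1 Introduction

The rank constrained least squares problem is
$$\min\ f(X):=\tfrac12\|\mathcal A(X)-b\|_2^2\quad\text{s.t.}\quad \operatorname{rank}(X)\le r,\tag{1.1}$$
where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear. If $b=\mathcal A(M)+e$, where $M$ has rank $r$ and $e$ is white Gaussian noise, then its solution $\hat X$ is the maximum likelihood estimate of $M$. Since (1.1) is nonconvex and requires knowledge of $r$, it is often replaced by
$$\min\ \mu\|X\|_*+f(X).\tag{1.2}$$
The price is a bias of order $\mu$. For exact data, Ma, Goldfarb and Chen [12] remove this bias by adding the residual back to the data. Starting from $b^0=0$ and $X^0=0$, their Bregman iterative algorithm computes
$$b^{k}=b+\big(b^{k-1}-\mathcal A(X^{k-1})\big),\qquad X^{k}\in\arg\min_X\ \mu\|X\|_*+\tfrac12\|\mathcal A(X)-b^{k}\|_2^2 .\tag{1.3}$$

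With noisy data, (1.3) eventually fits the noise. In this paper we are interested in whether it finds $\hat X$ on the way.

### 1.1 Connections to compressed sensing

The iteration (1.3) originates in the work of Osher et al. [15]. With the $\ell_1$ norm in place of the nuclear norm, Yin et al. [19] proved that it terminates finitely. For noisy data, Osher et al. [16] proved an oracle property of its continuous time limit [2]: under an irrepresentable condition and for a strong enough signal, the path hits the least squares fit over the true support exactly.

Both results rest on the fact that a support is a discrete object, which can be identified once and for all. Singular vectors vary continuously, and those of a solution of (1.2) are themselves biased. Refitting the singular values, as in the debiasing step of [12], leaves that bias in place.

### 1.2 Nuclear norm minimization

For exact data, (1.3) is an augmented Lagrangian method, whose linear convergence under regularity conditions is well understood [18, 10]. For noisy data, early stopping gives errors of the order of the noise under source conditions [3, 14]. Such bounds compare the iterates with $M$ and do not distinguish (1.3) from (1.2).

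For (1.2) itself, Bach [1] gave conditions for rank consistency, and McRae [13] bounded the rank of the solution under the restricted isometry property. Chen et al. [8] showed that in noisy matrix completion the solution is extremely close to that of a *regularized* factorized problem, which has the same bias. In [9] this bias is corrected to first order by a separate step that uses the rank. Nonconvex methods such as singular value projection [11] attack (1.1) directly and take $r$ as an input. We know of no earlier oracle property for (1.3).

Our results are stated in terms of the signal-to-noise ratio
$$s=\sigma_r(\hat X)\,/\,\|\nabla f(\hat X)\|_2 .$$
For nearly isometric maps, $s$ is essentially at least $\sigma_r(M)/\|\mathcal A^*(e)\|_2$. We prove the following.

- While the iterates have rank at most $r$, they approach the *global* minimizer of (1.1) linearly (Theorem 1).
- If the isometry constant is small compared with $r^{-1/2}$, this lasts for about $\mu/\|\nabla f(\hat X)\|_2$ iterations. For suitable $\mu$, the relative error then reaches $2^{-(1-o(1))s}$ (Theorem 2). The same law holds for matrix completion (Corollary 2).
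- Neither the base 2 nor the order $r^{-1/2}$ can be improved (Theorems 3 and 4).
- For any map with a strict least squares certificate and small $\mu$, the error is still exponentially small in $s$, and $\hat X$ is reached within two steps or not at all (Theorem 5).

### 1.3 Outline and Notation

**Outline.** Section 2 puts (1.3) in dual form. Section 3 contains the convergence results, and Section 4 the matching lower bounds. Section 5 treats general maps and finite termination. Section 6 applies the results to noisy recovery and matrix completion. Section 7 gives conclusions.

**Notation.** We write $H=\mathcal A^*\mathcal A$, $h=1/\mu$ and $t_k=kh$. The restricted isometry constant $\delta_j$ is the least number such that $\big|\|\mathcal A(Z)\|_2^2-\|Z\|_F^2\big|\le\delta_j\|Z\|_F^2$ whenever $\operatorname{rank}(Z)\le j$ [17]. By polarization,
$$\|(H-I)Z\|_2\le\delta_{2r+1}\|Z\|_F\quad\text{if }\operatorname{rank}(Z)\le 2r.\tag{1.4}$$
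We let $\beta$ be any constant with $\|\mathcal A(Z)\|_2^2\le\beta\|Z\|_F^2$ whenever $\operatorname{rank}(Z)\le2r$. In particular, $\|\mathcal A^*(y)\|_2\le\sqrt\beta\,\|y\|_2$.

Throughout, $\hat X=U\Sigma V^\top=\sum_{i\le r}\sigma_iu_iv_i^\top$ has rank $r$, and $\sigma=\sigma_r$. The tangent space at $\hat X$ is $T=\{UB^\top+CV^\top\}$. The orthogonal projections onto $T$ and $T^\perp$ are $\Pi_T$ and $\Pi_\perp$, and $H_T$ is the restriction of $\Pi_TH$ to $T$.

## 2 Bregman iterative algorithm

Let $y^k=h(b^k-\mathcal A(X^k))$ and $P^k=\mathcal A^*(y^k)$. For any choice of minimizers in (1.3), we have $y^0=0$ and
$$y^k=y^{k-1}+h\big(b-\mathcal A(X^k)\big),\qquad P^k\in\partial\|X^k\|_* .\tag{2.1}$$
Recall that $P\in\partial\|X\|_*$ if and only if $\|P\|_2\le1$ and $\langle P,X\rangle=\|X\|_*$. Every singular pair of $X$ with positive singular value is then a singular pair of $P$ with singular value one. Hence
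$$\sigma_{r+1}(P^k)<1\ \Longrightarrow\ \operatorname{rank}(X^k)\le r.\tag{2.2}$$

**Definition 1** Let $\hat e=b-\mathcal A(\hat X)$ and $G=\mathcal A^*(\hat e)=-\nabla f(\hat X)$. We call $\hat X$ *stationary* if $G\in T^\perp$. We let $g$ denote any upper bound on $\|G\|_2$, and set $s=\sigma/g$.

Every local minimizer of (1.1) of rank $r$ is stationary, since the matrices $\hat X+UB^\top$ and $\hat X+CV^\top$ are feasible. For a stationary $\hat X$,
$$f(X)-f(\hat X)=\tfrac12\|\mathcal A(\hat X-X)\|_2^2-\langle G,X\rangle.\tag{2.3}$$

For $P\in\partial\|X\|_*$, we define
$$D(P)=\|\hat X\|_*-\langle P,\hat X\rangle,\qquad \eta(P)=\Pi_TP-UV^\top .$$
Thus $D(P)$ is the Bregman distance of $\hat X$ from $X$. We abbreviate $D_k=D(P^k)$, $\eta_k=\eta(P^k)$ and $E_k=\hat X-X^k$. The following lemma is essentially from [15].

**Lemma 1** *For $k\ge1$, we have $f(X^k)\le f(X^{k-1})$ and*
$$D_{k-1}-D_k\ge h\Big(f(X^k)-f(\hat X)+\tfrac12\|\mathcal A(E_k)\|_2^2\Big).\tag{2.4}$$

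*Proof* By (2.1), $P^k-P^{k-1}=-h\nabla f(X^k)$. Monotonicity of the subdifferential gives $\langle\nabla f(X^k),X^{k-1}-X^k\rangle\ge0$, and the first claim follows by convexity. Since $\langle P^k-P^{k-1},X^k\rangle\ge0$,
$$D_{k-1}-D_k=\langle P^k-P^{k-1},\hat X\rangle\ge h\langle\nabla f(X^k),X^k-\hat X\rangle .$$
This is (2.4), because $f$ is quadratic. □

## 3 Convergence results

In this section we first bound $D_k$ in terms of $E_k$, which turns (2.4) into a linear rate. We then determine how long the rank of the iterates stays at most $r$.

### 3.1 Bregman distances and low-rank iterates

**Lemma 2** *Let $P\in\partial\|X\|_*$ and $E=\hat X-X$. If $\bar P=UV^\top+\bar W$ with $\bar W\in T^\perp$ and $\|\bar W\|_2\le1$, then*
$$\langle\bar P-P,E\rangle\ge D(P)+(1-\|\bar W\|_2)\|\Pi_\perp X\|_*.\tag{3.1}$$
*Moreover,*
$$\tfrac\sigma4\|\eta(P)\|_F^2\le D(P)\le\|\eta(P)\|_F\|E\|_F,\qquad D(P)\le\tfrac4\sigma\|E\|_F^2.\tag{3.2}$$

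*Proof* The left side of (3.1) equals $D(P)+\|X\|_*-\langle\bar P,X\rangle$. Choose $W'\in T^\perp$ with $\|W'\|_2\le1$ and $\langle W',X\rangle=\|\Pi_\perp X\|_*$. Since $\bar P+(1-\|\bar W\|_2)W'$ has operator norm at most one, (3.1) follows. The choice $\bar W=\Pi_\perp P$ gives $D(P)\le\|\eta(P)\|_F\|E\|_F$.

Since $\eta(P)\in T$ and $\|P\|_2\le1$,
$$\|\eta(P)\|_F^2\le\sum_i\big(\|Pv_i-u_i\|_2^2+\|P^\top u_i-v_i\|_2^2\big)\le4\sum_i(1-u_i^\top Pv_i)\le\tfrac4\sigma D(P).$$
The last inequality in (3.2) follows from the other two. □

**Theorem 1** *Suppose that $\|\mathcal A(Z)\|_2^2\ge\alpha\|Z\|_F^2$, with $\alpha>0$, whenever $\operatorname{rank}(Z)\le2r$. Let $\hat X$ be a global minimizer of (1.1) of rank $r$. If $X^1,\dots,X^k$ have rank at most $r$, then*
$$\|X^k-\hat X\|_F^2\le\frac{2\mu\|\hat X\|_*}{\alpha}\Big(1+\frac{\alpha\sigma}{8\mu}\Big)^{-(k-1)}.$$

*Proof* For $j\le k$ we have $f(X^j)\ge f(\hat X)$. Hence (2.4) and (3.2) give
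$$D_{j-1}-D_j\ge\tfrac12h\alpha\|E_j\|_F^2\ge\tfrac18h\alpha\sigma D_j .$$
Iterate this from $D_0=\|\hat X\|_*$ up to $j=k-1$, and use the first inequality for $j=k$. □

The hypothesis on the ranks can be checked while the algorithm runs. To obtain the best rate we need two more lemmas.

**Lemma 3** *If $\operatorname{rank}(X)\le r$ and $W\in T^\perp$, then $|\langle W,X\rangle|\le\|W\|_2\|\hat X-X\|_F^2/(2\sigma)$.*

*Proof* We may assume $\|W\|_2=\sigma$. Then $\hat X$ is a best rank-$r$ approximation to $\hat X\pm W$. Expanding $\|\hat X-X\pm W\|_F^2\ge\|W\|_F^2$ gives the claim. □

**Lemma 4** *Let $0<\varepsilon\le1/100$, $\operatorname{rank}(X)\le r$, $P\in\partial\|X\|_*$ and $\|\eta(P)\|_F\le2\varepsilon$. Then, with $E=\hat X-X$,*
$$D(P)\le(1+20\varepsilon)\,\frac{1+\sigma_{r+1}(P)}{2\sigma}\,\|E\|_F^2 .$$

*Proof* Let $x=\|E\|_F/\sigma$. If $x\ge4\varepsilon$, then (3.2) gives $D(P)\le2\varepsilon\|E\|_F\le\|E\|_F^2/(2\sigma)$. So assume $x<4\varepsilon$.

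Then $X$ has rank $r$ and an SVD $X=U'S'V'^\top$ with $S'\succeq(1-x)\sigma I$. Let $\Pi_1=I-U'U'^\top$ and $\Pi_2=I-V'V'^\top$. We have $P=U'V'^\top+\Pi_1P\Pi_2$ and $w:=\|\Pi_1P\Pi_2\|_2=\sigma_{r+1}(P)$. With $a_i=U'^\top u_i$ and $c_i=V'^\top v_i$,
$$1-u_i^\top Pv_i\le\tfrac12\|a_i-c_i\|_2^2+\tfrac{1+w}2\big(\|\Pi_1u_i\|_2^2+\|\Pi_2v_i\|_2^2\big).$$
Direct computation gives
$$(\sigma_iI+S')(a_i-c_i)=U'^\top Ev_i-V'^\top E^\top u_i,\qquad\sigma_i\Pi_1u_i=\Pi_1Ev_i,\qquad\sigma_i\Pi_2v_i=\Pi_2E^\top u_i .$$
Also, $\sigma_i/(\sigma_i+(1-x)\sigma)^2\le1/(\sigma(2-x)^2)$ since $\sigma_i\ge\sigma$. Multiplying the first inequality by $\sigma_i$ and summing, we get
$$D(P)\le\frac{(1+w)N^2}{2\sigma(1-x/2)^2},$$
where
$$N^2=\tfrac12\|U'^\top EV\|_F^2+\tfrac12\|U^\top EV'\|_F^2+\|\Pi_1EV\|_F^2+\|U^\top E\Pi_2\|_F^2 .$$

If $U,V$ are replaced by $U',V'$, this sum becomes at most $\|E\|_F^2$. Now $\|UU^\top-U'U'^\top\|_2=\|\Pi_1U\|_2\le x$, and likewise for $V$. By the triangle inequality, the replacement therefore changes $N$ by at most $\sqrt2\,x\|E\|_F$. Finally, $(1+\sqrt2x)^2/(1-x/2)^2\le1+5x$ for $x\le0.04$. □

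### 3.2 The rank of the iterates

Define
$$\kappa=\max\Big\{1,\frac{\min\{\mu,\sigma_1\}}{\sigma}\Big\},\qquad\ell=\sqrt{r(1+\ln\kappa)},\qquad\delta_T=\|H_T-I\|,$$
and let $\omega$ be the supremum of $\|\Pi_\perp H(UBV^\top)\|_2$ over $r\times r$ matrices $B$ with $\|B\|_2\le1$. We use either of the following conditions, with $0<\varepsilon\le1/100$.

- **(R)** $\delta_{2r+1}\,\ell\le\varepsilon$.
- **(T)** $\delta_T\sqrt\beta\,\ell\le\varepsilon^2/10$ and $\omega\le\varepsilon$, where $\beta\ge1$.

Condition (T) is meant for matrix completion, where (R) fails. Under (R) we take $\beta=1+\delta_{2r+1}$, and we have $\delta_T\le\delta_{2r+1}$.

We compare the iterates with those for the map $\mathcal A=I$ and data $\hat X$, whose subgradients are $Q_k=Q(t_k)$, where
$$Q(t)=U\min\{t\Sigma,I\}V^\top .$$
A comparison of this kind is used for the single problem (1.2) in [13]. The errors are summed as for the inexact proximal point method [18].

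**Lemma 5** *Let $\hat X$ be stationary and assume (R) or (T). If $t_kg\le1-3\varepsilon$, then*
$$\|P^k-Q_k-t_kG\|_2\le2.3\,\varepsilon,\qquad\|\Pi_TP^k-Q_k\|_F\le1.25\,\delta_T\ell.\tag{3.3}$$

*Proof* Let $\tilde y^k=\mathcal A(H_T^{-1}Q_k)+t_k\hat e$. Then
$$\tilde P^k:=\mathcal A^*(\tilde y^k)=Q_k+W_k+t_kG,\qquad W_k=\Pi_\perp H(H_T^{-1}Q_k).$$
Since the eigenvalues of $H_T$ lie in $[1-\delta_T,1+\delta_T]$,
$$\|\mathcal A((H_T^{-1}-I)Z)\|_2\le\frac{\delta_T}{\sqrt{1-\delta_T}}\|Z\|_F\quad\text{for }Z\in T.\tag{3.4}$$
Under (R), (1.4) gives $\|W_k\|_2\le\delta_{2r+1}\sqrt r/(1-\delta_T)$. Under (T), (3.4) gives $\|W_k\|_2\le\omega+\delta_T\sqrt{\beta r/(1-\delta_T)}$. In both cases $\|W_k\|_2\le1.02\,\varepsilon$, and hence $\|\tilde P^k\|_2\le1$.

Let $\tilde X^k=\hat X-\mu(Q_k-Q_{k-1})$. Its coefficient along $u_iv_i^\top$ is nonnegative, and it vanishes unless $t_k\sigma_i>1$. Hence $\tilde P^k\in\partial\|\tilde X^k\|_*$. Moreover,
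$$\tilde y^k=\tilde y^{k-1}+h\big(b-\mathcal A(\tilde X^k)\big)+\rho_k,\qquad\rho_k=\mathcal A\big((H_T^{-1}-I)(Q_k-Q_{k-1})\big).$$
Put $\xi_k=y^k-\tilde y^k$. By (2.1) and monotonicity,
$$\langle\xi_k,\xi_k-\xi_{k-1}+\rho_k\rangle=-h\langle P^k-\tilde P^k,X^k-\tilde X^k\rangle\le0 .$$
Thus $\|\xi_k\|_2\le\|\xi_{k-1}\|_2+\|\rho_k\|_2$. The same holds at all earlier steps and $\xi_0=0$, so
$$\|\xi_k\|_2\le\frac{\delta_T\Lambda}{\sqrt{1-\delta_T}},\qquad\Lambda=\sum_{j\ge1}\|Q_j-Q_{j-1}\|_F .$$

It remains to bound $\Lambda$. Let $t^*=\max\{h,1/\sigma_1\}$. The curve $Q$ is a segment on $[0,1/\sigma_1]$ and is constant after time $1/\sigma$. Also, $\int_0^\infty t\|Q'(t)\|_F^2\,dt=r/2$. By the Cauchy–Schwarz inequality,
$$\Lambda\le\|Q(t^*)\|_F+\int_{t^*}^\infty\|Q'(t)\|_F\,dt\le\sqrt r+\sqrt{\tfrac r2\ln\kappa}\le\sqrt{\tfrac32}\,\ell .$$
Therefore $\sqrt\beta\,\|\xi_k\|_2\le1.25\,\varepsilon$ and $\sqrt{1+\delta_T}\,\|\xi_k\|_2\le1.25\,\delta_T\ell$. Since $P^k-Q_k-t_kG=W_k+\mathcal A^*(\xi_k)$, both claims follow. □

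We can now prove our main result. Let $\psi(a)=\ln(1+a)/a$, and note that $\psi(a)\ge1-a/2$.

**Theorem 2** *Let $\hat X$ be stationary and assume (R) or (T). Suppose that $g>0$, $s\ge1/\varepsilon$ and $\mu\ge g/\varepsilon$. Let $K=\lfloor(1-3\varepsilon)\mu/g\rfloor$. Then $X^1,\dots,X^K$ have rank at most $r$, and*
$$\|X^K-\hat X\|_F\le3\|\hat X\|_F\;2^{-(1-31\varepsilon)\,\psi(2\sigma/\mu)\,s}.\tag{3.5}$$
*In particular, if $\mu\ge\sigma/\varepsilon$, the right side is at most $3\|\hat X\|_F\,2^{-(1-32\varepsilon)s}$. Under (R), $\hat X$ is the unique global minimizer of (1.1), and the same bound holds for every later iterate of rank at most $r$.*

*Proof* For $k\le K$, Lemma 5 gives
$$\max\big\{\sigma_{r+1}(P^k),\ \|\Pi_\perp P^k\|_2\big\}\le\|P^k-Q_k\|_2\le t_kg+2.3\varepsilon\le1-0.7\varepsilon.\tag{3.6}$$
The claim about ranks follows from (2.2).

Let $k_0=\lceil\mu/\sigma\rceil$, so that $t_{k_0}g\le2\varepsilon$ and $K\ge2k_0$. From now on let $k_0\le k\le K$. Then $Q_k=UV^\top$, so $\|\eta_k\|_F\le1.25\,\delta_T\ell\le2\varepsilon$. We claim that
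$$\|\mathcal A(E_k)\|_2^2\ge(1-\varepsilon)\|E_k\|_F^2.\tag{3.7}$$

Under (R) this is immediate. Under (T), let $U',V'$ hold the singular vectors of $X^k$, and let $\theta$ be the larger of $\|(I-UU^\top)U'\|_2$ and $\|(I-VV^\top)V'\|_2$. The identities $U'=P^kV'$ and $V'=(P^k)^\top U'$ give
$$\theta\le\|\eta_k\|_2+\|\Pi_\perp P^k\|_2\,\theta .$$
By (3.6) and (T), it follows that $\sqrt\beta\,\theta\le0.18\varepsilon$. The matrix $\Pi_\perp E_k=-\Pi_\perp X^k$ has rank at most $r$ and Frobenius norm at most $\theta\|E_k\|_F$. Hence
$$\|\mathcal A(E_k)\|_2\ge\Big(\sqrt{(1-\delta_T)(1-\theta^2)}-\sqrt\beta\,\theta\Big)\|E_k\|_F\ge(1-0.2\varepsilon)\|E_k\|_F,$$
which proves (3.7).

By Lemma 3, $|\langle G,X^k\rangle|\le\frac\varepsilon2\|E_k\|_F^2$. So (2.3), (2.4) and (3.7) give
$$f(X^k)-f(\hat X)\ge\tfrac{1-2\varepsilon}2\|E_k\|_F^2,\qquad D_{k-1}-D_k\ge h(1-1.5\varepsilon)\|E_k\|_F^2.\tag{3.8}$$
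Let $a=2\sigma/\mu$ and $\lambda_k=(1-24\varepsilon)/(1+t_kg)\in(0,1)$. Combining (3.8) with Lemma 4 and (3.6), we obtain
$$D_{k-1}\ge(1+a\lambda_k)D_k\ge(1+a)^{\lambda_k}D_k .$$
Since $t_{k_0}g\le2\varepsilon$ and $t_{K-k_0+1}\,g\ge1-5\varepsilon$,
$$\sum_{k=k_0}^{K-k_0}\lambda_k\ge\frac{1-24\varepsilon}{hg}\int_{2\varepsilon}^{1-5\varepsilon}\frac{dx}{1+x}\ge\frac{(1-31\varepsilon)\ln2}{hg}.$$
We have $\ln(1+a)/(hg)=2\psi(a)s$ and $D_{k_0-1}\le2\|\hat X\|_*$. Therefore
$$D_{K-k_0}\le2\|\hat X\|_*\,4^{-(1-31\varepsilon)\psi(a)s}.$$

Now sum (2.4) over $K-k_0<k\le K$. Since $f(X^k)$ is nonincreasing and $hk_0\ge1/\sigma$,
$$f(X^K)-f(\hat X)\le\sigma D_{K-k_0}\le2\|\hat X\|_F^2\,4^{-(1-31\varepsilon)\psi(a)s}.$$
Together with the first inequality in (3.8), this proves (3.5).

Under (R), that inequality holds for every matrix of rank at most $r$ in place of $X^k$. This fact and the monotonicity of $f(X^k)$ give the last claim. □

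Thus, under (R), one may return the last iterate before the rank first exceeds $r$, with no knowledge of the noise level. Since the hypotheses concern only $\hat X$, a single run passes close to the least squares fit of every rank for which they hold.

**Remark 1** No choice of $\mu$ in (1.2) does comparably well. Assume (R), $g=\|G\|_2$ and $s\ge1/\varepsilon$. Let $X$ be a solution of (1.2) of rank at most $r$, and put $E=\hat X-X$. We claim that
$$\|E\|_F\ge g/3=\sigma/(3s).$$
We may assume $\|E\|_F<\sigma$, so that $X$ has rank $r$. Since $G+HE\in\mu\,\partial\|X\|_*$, (1.4) gives $\mu\ge g-(1+\varepsilon)\|E\|_F$. A singular pair $(u',v')$ of $X$ satisfies $\|(I-UU^\top)u'\|_2\le\|E\|_F/\sigma$, so
$$\mu=u'^\top(G+HE)v'\le(1/s+1+\varepsilon)\|E\|_F .$$
The claim follows by comparing these two bounds on $\mu$.

## 4 Lower bounds

In this section $g=\|G\|_2$, $\mathcal A=H^{1/2}$ for a positive definite $H$, and $J_{ij}$ denotes a matrix unit. The subproblems in (1.3) are then strictly convex, so the iterates inherit every symmetry of the problem. By (2.1),
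$$P^k-P^{k-1}=h\big(G+H(\hat X-X^k)\big).\tag{4.1}$$

**Theorem 3** *Let $0<\varepsilon\le1/100$. There is a map $\mathcal A$ on $3\times3$ matrices with $\|H-I\|=\varepsilon$ that has the following property. For every $s>0$ there are data $b$ and a stationary $\hat X$ of rank one, with signal-to-noise ratio $s$, such that for all $\mu>0$ and all $k$,*
$$\|X^k-\hat X\|_F\ge\frac\varepsilon{32}\|\hat X\|_F\;2^{-s/(1-4\varepsilon)}.$$

*Proof* Let $\delta=\varepsilon/\sqrt2$ and
$$H(X)=X+\delta\big[(X_{12}+X_{21})J_{11}+X_{11}(J_{12}+J_{21})\big].$$
Take $\hat X=\sigma J_{11}$, $g=\sigma/s$, $g'=(1-4\varepsilon)g$ and $G=-g'J_{22}+gJ_{33}$. Since $HG=G$, this is realized by $b=\mathcal A(\hat X+G)$. The problem is invariant under transposition and under conjugation by $\operatorname{Diag}(1,1,-1)$. Hence $X^k$ and $P^k$ are symmetric and block diagonal, and the blocks of sizes 2 and 1 evolve independently.

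**Case 1:** $t_kg\ge1+\varepsilon$. The scalar block has $P^j_{33}=\min\{t_jg,1\}$. By (4.1), $X^k_{33}\ge g-1/t_k\ge\varepsilon\sigma/((1+\varepsilon)s)$, which exceeds the claimed bound.

**Case 2:** $t_kg<1+\varepsilon$. For $j\le k$, write the leading blocks of $P^j$ and $X^j$ as
$$P=\begin{pmatrix}a_j&c_j\\c_j&w_j\end{pmatrix},\qquad X=\begin{pmatrix}x_j&z_j\\z_j&x'_j\end{pmatrix}.$$
Since $t_jg'\le1-3\varepsilon$, Lemma 5 applies to the $2\times2$ problem, with $\ell=1$. It shows that the smaller eigenvalue of $P$ lies in $(-1,1)$. Hence $X\succeq0$ and $PX=X$. By (4.1),
$$\begin{aligned}a_j-a_{j-1}&=h(\sigma-x_j-2\delta z_j),\\ c_j-c_{j-1}&=h\big(\delta(\sigma-x_j)-z_j\big),\\ w_j-w_{j-1}&=-h(g'+x'_j).\end{aligned}$$
In particular, $w_j\le-t_jg'$. Also, $PX=X$ gives $z_j=x_jc_j/(1-w_j)$.

Let $\phi_j=c_j+\delta(1-a_j)$, so that $\phi_j\ge c_j$. Then $\phi_0=\delta$ and $\phi_{j-1}=\phi_j+h(1-2\delta^2)z_j$. If $\phi_j\le0$, then $z_j\le0$ and so $\phi_{j-1}\le0$. By induction, therefore, $\phi_j>0$, and
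$$\phi_{j-1}\le\phi_j\Big(1+\frac{hx_j}{1+t_jg'}\Big).$$
Summing the recursions for $a$ and $\phi$ gives
$$h\sum_{i\le j}(x_i-\sigma)=-a_j+\frac{2\delta(\phi_j-\delta)}{1-2\delta^2}\le2 .$$
Summation by parts then yields
$$\sum_{j\le k}\frac{hx_j}{1+t_jg'}\le2+\sigma\int_0^{t_k}\frac{dt}{1+tg'}\le2+\frac\sigma{g'}\ln2 .$$
Hence $\phi_k\ge\delta\exp(-2)\,2^{-s/(1-4\varepsilon)}$.

If $x_k\le\sigma/2$, the claimed bound is clear. Otherwise, $PX=X$ gives $1-a_k=c_k^2/(1-w_k)\le|c_k|$, so $\phi_k\le(1+\delta)|c_k|$. Since $1-w_k\le2$, we get $\|E_k\|_F\ge\sqrt2\,|z_k|\ge\sigma\phi_k/3$. Finally, $3\sqrt2\exp(2)<32$. □

The two proofs show where the base comes from. The slowest rotation of the singular vectors decays at the rate $\sigma/(1+tg)$. The noise enters the iterates at time $1/g$, and the integral of this rate up to that time is $s\ln2$.

The next example is a matrix form of the familiar failure of the irrepresentable condition. It shows that the order $r^{-1/2}$ in (R) is needed.

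**Theorem 4** *Let $r\ge5$. There is a map $\mathcal A$ with $\|H-I\|=2/\sqrt r$ that has the following property. For every $s\ge1$ there are data $b$ and a stationary $\hat X$ of rank $r$, with $\sigma_1=\sigma$ and signal-to-noise ratio $s$, such that $\|X^k-\hat X\|_F\ge\sigma/s$ for all $\mu$ and $k$.*

*Proof* We use matrices of order $r+1$. Let $J=J_{r+1,r+1}$, $I_0=I-J$ and
$$H(X)=X+\tfrac2r\big(\langle J,X\rangle I_0+\langle I_0,X\rangle J\big).$$
Take $\hat X=\sigma I_0$, and choose $b$ so that $G=gJ$ with $g=\sigma/s$. The problem is invariant under conjugation by block diagonal orthogonal matrices with blocks of sizes $r$ and 1. Hence $X^k=x_kI_0+z_kJ$ and $P^k=a_kI_0+w_kJ$.

Let $\phi_k=w_k-2a_k$. By (4.1),
$$\phi_k-\phi_{k-1}=h\big(g-(1-4/r)z_k\big).$$
If $z_k>0$, then $w_k=1$ and $\phi_k\ge-1$. Otherwise $\phi_k\ge\phi_{k-1}$. Since $\phi_0=0$, we always have $\phi_k\ge-1$.

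If $x_k>0$, then $a_k=1$, so $\phi_k\le-1\le\phi_{k-1}$ and therefore $z_k\ge g$. If $x_k\le0$, then $\|E_k\|_F\ge\sigma\ge g$. □

## 5 General maps and finite termination

We now drop the assumption that $\mathcal A$ is nearly isometric. Suppose that $\alpha:=\lambda_{\min}(H_T)>0$, and let
$$\bar Z=H_T^{-1}(UV^\top),\qquad\bar y=\mathcal A(\bar Z),\qquad W=\Pi_\perp H\bar Z .$$
The matrix $\mathcal A^*(\bar y)=UV^\top+W$ is the *least squares certificate*, and we call it *strict* if $\|W\|_2<1$. This is the condition that is verified to prove exact matrix completion in [5, 7] and exact recovery from $O(r(m+n))$ Gaussian measurements in [6]. It also underlies rank consistency in [1].

Let $\mathcal F=\{USV^\top:S=S^\top\}\subset T$.

**Theorem 5** *Let $\hat X$ be stationary. Suppose that $\|W\|_2\le1-3\gamma$ with $\gamma>0$, and that $\mu\le\gamma^2\alpha^2\sigma/(\beta r)$. Then every iterate with $k\ge1$ and $kg\le\gamma\mu$ has rank $r$ and satisfies*
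$$\|X^k-\hat X\|_F\le\frac{3\mu\sqrt r}{\alpha}\Big(1+\frac{\alpha\sigma}{4\mu}\Big)^{-(k-1)}.\tag{5.1}$$
*If $\bar Z\notin\mathcal F$, none of these iterates equals $\hat X$. If $\bar Z\in\mathcal F$ and $2g\le\gamma\mu$, then $X^2=\hat X$.*

*Proof* All indices below satisfy $t_kg\le\gamma$. Let $\xi_k=y^k-\bar y-t_k\hat e$, so that $\xi_k-\xi_{k-1}=h\mathcal A(E_k)$. Let $\pi_k$ be the orthogonal projection of $\xi_k$ onto $\mathcal A(T)$, and let $d_k=\|\pi_k\|_2$. Then $\pi_0=\xi_0=-\bar y$ and $d_0^2\le r/\alpha$. Since $\eta_k=\Pi_T\mathcal A^*(\pi_k)$, we have $\|\eta_k\|_F^2\ge\alpha d_k^2$. So (3.2) gives $D_k\ge\alpha\sigma d_k^2/4$.

Applying (3.1) with $\bar P=UV^\top+W+t_kG$, we get
$$\langle\xi_k,\xi_k-\xi_{k-1}\rangle\le-\tfrac14h\alpha\sigma d_k^2 .$$
Hence $\|\xi_k\|_2$ is nonincreasing, and
$$\|\xi_1\|_2^2\le d_1d_0-\tfrac14h\alpha\sigma d_1^2\le\frac{d_0^2}{h\alpha\sigma}\le\frac{\gamma^2}{\beta}.$$
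It follows that $\|P^k-UV^\top\|_2\le1-\gamma$ for $k\ge1$, so $\operatorname{rank}(X^k)\le r$ by (2.2).

Next let $\bar P_k=\mathcal A^*(y^k-\pi_k)$. Since $\|\xi_k-\pi_k\|_2\le\|\xi_k\|_2$, we have $\bar P_k=UV^\top+\bar W_k$ with $\bar W_k\in T^\perp$ and $\|\bar W_k\|_2\le1-\gamma$. Applying (3.1) with $\bar P_k$ gives
$$\langle\pi_k,\pi_k-\pi_{k-1}\rangle\le-\tfrac14h\alpha\sigma d_k^2-h\gamma\|\Pi_\perp X^k\|_* .$$
Consequently, using $d_k\le\gamma/\sqrt\beta$,
$$d_k\le\frac{d_{k-1}}{1+h\alpha\sigma/4},\qquad\|\pi_k-\pi_{k-1}\|_2\le d_{k-1},\qquad\|\Pi_\perp X^k\|_*\le\frac{\mu d_{k-1}}{\sqrt\beta}.$$
Projecting $\xi_k-\xi_{k-1}=h\mathcal A(E_k)$ onto $\mathcal A(T)$ gives $\sqrt\alpha\,\|\Pi_TE_k\|_F\le2\mu d_{k-1}$. Since $\alpha\le\beta$,
$$\|E_k\|_F\le3\mu d_{k-1}/\sqrt\alpha.\tag{5.2}$$
This proves (5.1). The bound is at most $\sigma/3$ because $\gamma\le1/3$, so $X^k$ has rank $r$.

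We turn to termination. Suppose that $d_j=0$ for some $j\ge1$. Then $P^j=\bar P_j$ and $\|\bar W_j\|_2<1$, so $E_j\in\mathcal F$ and
$$\pi_{j-1}=-h\mathcal A(E_j).\tag{5.3}$$
We claim that if $j\ge2$, then $d:=d_{j-1}=0$. Let $P=P^{j-1}$ and $\bar P=\bar P_{j-1}$. The symmetric part of $I-U^\top PV$ is positive semidefinite, and $h\|E_j\|_2\le d/\sqrt\alpha$. So (5.3) gives
$$d^2=-h\langle\eta_{j-1},E_j\rangle\le\frac d{\sqrt\alpha}\big(r-\langle P,UV^\top\rangle\big).$$
Let $R=U'V'^\top$ be formed from the singular vectors of $X^{j-1}$, so that $\langle P,R\rangle=r$. Since $\|\bar P-\gamma UV^\top\|_2\le1-\gamma$, we have $r-\langle\bar P,R\rangle\ge\frac\gamma2\|R-UV^\top\|_F^2$. Since $P-\bar P=\mathcal A^*(\pi_{j-1})$,
$$\begin{aligned}r-\langle P,UV^\top\rangle&=\langle P-\bar P,R-UV^\top\rangle-\big(r-\langle\bar P,R\rangle\big)\\&\le\sqrt\beta\,d\,\|R-UV^\top\|_F-\tfrac\gamma2\|R-UV^\top\|_F^2\le\frac{\beta d^2}{2\gamma}.\end{aligned}$$
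Thus either $d=0$ or $d\ge2\gamma\sqrt\alpha/\beta$. The second alternative is impossible, because
$$d\le d_1\le\frac{4\mu d_0}{\alpha\sigma}\le\frac{4\gamma^2\sqrt\alpha}{\beta}<\frac{2\gamma\sqrt\alpha}\beta .$$

Now if $X^k=\hat X$, then $d_k=0$, and hence $d_1=0$. By (5.3) with $j=1$, we get $\bar Z=hE_1\in\mathcal F$.

Conversely, let $\bar Z\in\mathcal F$. Since $\mu\|\bar Z\|_2\le\mu\sqrt r/\alpha<\sigma$, the matrix $X=\hat X-\mu\bar Z$ has the subgradient $\mathcal A^*(\bar y+h\hat e)=h\mathcal A^*(b-\mathcal A(X))$. So $X$ solves the first subproblem. All solutions of that subproblem have the same image under $\mathcal A$. Hence $d_1=0$, and (5.2) gives $X^2=\hat X$. □

For exact data, Theorem 5 applies with $\hat X=M$ and $g=0$, for all $k$. The error $O(\mu^k)$ is then a rate of the known type [18, 10]. It is consistent with the passage from about $10^{-9}$ to machine precision that is reported in [12] for $\mu=10^{-8}$.

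The last part of the theorem shows that the finite termination of [19] does not carry over to matrices. For example, consider the completion of $M=\sigma uv^\top$ from a set $\Omega$ of entries, where $u$ has no zero component. Then $\bar Z\in\mathcal F$ requires $\sum_{j:(i,j)\in\Omega}v_j^2$ to be the same for all rows $i$. For the Gaussian test matrices of [12], given $\alpha>0$, this has probability zero unless every entry is observed.

## 6 Recovery from noisy data

In this section $b=\mathcal A(M)+e$, where $M$ has rank $r$, and $0<\varepsilon\le1/100$.

### 6.1 Nearly isometric maps

**Corollary 1** *Let $\zeta=\|\mathcal A^*(e)\|_2>0$. Suppose that*
$$\delta_{2r+1}\sqrt{r\big(1+\ln(2/\varepsilon)\big)}\le\varepsilon,\qquad\sigma_r(M)\ge2\zeta/\varepsilon,\qquad\mu=\sigma_r(M)/\varepsilon .$$
*Then (1.1) has a unique solution $\hat X$, and some iterate satisfies*
$$\|X^k-\hat X\|_F\le3\|\hat X\|_F\;2^{-(1-37\varepsilon)\sigma_r(M)/\zeta}.$$

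*Proof* Let $\delta=\delta_{2r+1}$. Since $\delta<1$, a solution $\hat X$ exists. Its row and column spaces are orthogonal to those of $G$. Write $\sigma=\sigma_r(\hat X)$, which is not yet known to be positive, and $\hat g=\|G\|_2$.

From $f(\hat X)\le f(M)$ we get $\|\hat X-M\|_F\le2\sqrt{2r}\,\zeta/(1-\delta)$. We also have
$$\hat X+G=M+\mathcal A^*(e)-(H-I)(\hat X-M).$$
So (1.4) gives $\|\hat X+G-M\|_2\le g:=(1+3\varepsilon)\zeta$.

Let $(u,v)$ be a leading singular pair of $G$. Comparing $\hat X$ with the feasible matrix $\hat X-\sigma u_rv_r^\top+\hat g\,uv^\top/(1+\delta)$ shows that $\hat g\le(1+\delta)\sigma$. The singular values of $\hat X+G$ are those of $\hat X$ together with those of $G$. If $\hat g>\sigma$, Weyl's inequality would therefore give $\sigma\le g$ and $\sigma_r(M)-g\le\hat g\le(1+\delta)g$, which is false. Hence $\hat g\le\sigma$, and Weyl's inequality gives $\hat g\le g$ and $|\sigma-\sigma_r(M)|\le g$.

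Thus $s\ge(1-4\varepsilon)\sigma_r(M)/\zeta$, $\kappa\le2/\varepsilon$ and $\psi(2\sigma/\mu)\ge1-2\varepsilon$. Now apply Theorem 2. □

For fixed $\varepsilon$, a normalized Gaussian map satisfies the isometry hypothesis with high probability once $p$ is of order $r^2(m+n)$ [4]. There is no dependence on the condition number of $M$.

### 6.2 Matrix completion

Suppose that $\alpha>0$ at $M$. By Lemma 3, applied at $M$, we have $\|\mathcal A(X-M)\|_2\ge\frac12\sqrt\alpha\,\|X-M\|_F$ for all $X$ of rank at most $r$ in a closed ball around $M$. Let $\hat X$ minimize $f$ over these matrices. Then
$$\|\hat X-M\|_F\le4\|e\|_2/\sqrt\alpha,\qquad\|G\|_2\le\sqrt\beta\,\|e\|_2 .$$
For small $e$, the matrix $\hat X$ is therefore stationary of rank $r$. We call it the *least squares fit near $M$*.

**Corollary 2**

*(a) Suppose that the least squares certificate of $M$ is strict. Then for every sufficiently small $\mu$ there is $c>0$ such that, for all sufficiently small $e\neq0$,*
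$$\inf_k\|X^k-\hat X\|_F\le\exp(-c/\|e\|_2).$$

*(b) Let $M$ be $n\times n$, and let the rows of its singular vector matrices have squared norms at most $\nu r/n$. Observe each entry independently with probability $q$, and let $\mathcal A$ be $q^{-1/2}$ times the sampling map. There is a constant $C_\varepsilon$ such that, if $q\ge C_\varepsilon\,\nu r\sqrt{(\ln n)/n}$, the following holds with probability at least $1-4n^{-3}$. For $\mu=\sigma_r(M)/\varepsilon$ and all sufficiently small $e$,*
$$\inf_k\|X^k-\hat X\|_F\le3\|\hat X\|_F\;2^{-(1-33\varepsilon)s},\qquad s=\sigma_r(\hat X)/\|G\|_2 .$$

*Proof* The quantities $\sigma$, $\alpha$, $W$, $\delta_T$ and $\omega$ depend continuously on $\hat X$ among matrices of rank $r$. Part (a) thus follows from (5.1) with $g=\sqrt\beta\,\|e\|_2$ and $k=\lfloor\gamma\mu/g\rfloor$.

For (b), take $\beta=1/q$. Let $O$ be the 0–1 matrix of observed positions, and let $\mathbf 1$ be the matrix of ones. Theorems 4.1 and 6.3 of [5] show that, with the stated probability and an absolute constant $C$, we have at $M$
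$$\delta_T\le C\sqrt{\frac{\nu r\ln n}{nq}},\qquad\|O/q-\mathbf 1\|_2\le C\sqrt{\frac{n\ln n}{q}} .$$
The matrix $(H-I)(UBV^\top)$ is the entrywise product of $O/q-\mathbf 1$ and $UBV^\top$. If $\|B\|_2\le1$, the factors $UB$ and $V$ have rows of norm at most $\sqrt{\nu r/n}$. By Schur's inequality for entrywise products,
$$\omega\le\frac{\nu r}{n}\,\|O/q-\mathbf 1\|_2 .$$
Also, $\kappa\le2/\varepsilon$ for small $e$. If $C_\varepsilon$ is large, (T) therefore holds with room to spare at $M$, and hence at $\hat X$. Now apply Theorem 2 with $\psi(2\sigma/\mu)\ge1-2\varepsilon$, letting $g\downarrow0$ if $G=0$. □

Part (a) applies to every linear map. In particular, it covers matrix completion at the sample sizes of [5, 7] and Gaussian maps with $p=O(r(m+n))$.

## 7 Conclusions and discussions

In this paper we determined how close the Bregman iterative algorithm for the nuclear norm comes to the rank constrained least squares solution. Unlike its $\ell_1$ counterpart, it generally does not reach that solution. For nearly isometric maps it gains one correct bit for each unit of signal-to-noise ratio before it begins to fit the noise, and in the worst case it gains no more.

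The sharp constant was proved for about $r^2(m+n)$ Gaussian measurements, and for matrix completion with about $rn^{3/2}$ samples and a noise threshold that we did not quantify. With fewer samples we obtained an exponential bound with a smaller constant. Theorem 4 shows that an isometry assumption alone cannot close this gap. Whether the randomness of the measurements can close it remains open.
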